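# Error Exponents for Estimating the Length of the Longest Minimal Memory Word

Claude

*Autonomous unpublished manuscript*

*Abstract*—For a Markov chain, the length of the longest minimal memory word is its order. We determine the best exponent with which a consistent estimator can make the probability of underestimating this length decay, when the alphabet is countable. For every $\epsilon\in(0,1)$ we construct an estimator which is strongly consistent for all stationary ergodic processes and whose exponent is at least $1-\epsilon$ times the Stein bound for every stationary ergodic Markov chain. No tail condition, mixing condition or bound on the order is assumed. In contrast with finite alphabets, the $\epsilon$ cannot be removed. We exhibit a second order chain, with exponentially decaying return times, on which no consistent estimator attains the Stein bound. Finally, if the overestimation probability of an estimator obeys a common rate on all first order chains, then its underestimation probability can decay arbitrarily slowly, even on second order chains whose Stein exponent is infinite.

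## I. INTRODUCTION

A word $w$ is a memory word of a stationary process if, once the observations end in $w$, nothing earlier affects the conditional distribution of the next letter. It is minimal if none of its proper suffixes has this property. Morvai and Weiss [7], [9] constructed estimators which, for every stationary ergodic process on a countable alphabet, converge almost surely to the length of the longest minimal memory word if the process is a Markov chain, and to infinity if it is not. We call such estimators universal. As noted in [9], the a priori exponential estimates for finite state chains are not available in this setting. The proofs in [7], [9] bound the probability of overestimation, but they treat underestimation by the ergodic theorem, which gives no rate. We ask how small the probability of underestimation can be made.

For finite alphabets the answer is known. Following Merhav, Gutman and Ziv [6], Finesso, Liu and Narayan [4] identified the best exponent and gave consistent estimators which attain it. It is the exponent suggested by Stein's lemma, namely the least divergence rate of a lower order chain from the true one. Gassiat and Boucheron [5] treated finite alphabet hidden Markov models, and Chambaz [2] treated nested models for independent observations. We know of no corresponding result for general Markov chains on a countable alphabet. Such a chain may spend a positive fraction of the sample on letters which are seen only once, and the probability of this need not be exponentially small.

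In the next section we show that the Stein exponent is still the supremum of the attainable exponents, for every stationary ergodic chain. One universal estimator achieves the fraction $1-\epsilon$ of it for all these chains at once. In Section III we show that the supremum need not be attained, even by an estimator designed for the chain in question. This differs from the gaps between composite and pairwise exponents found by Mosonyi, Szilágyi and Weiner [10], which concern worst case errors. Here consistency is required only pointwise, and there is no gap, but there is also no best estimator. We then show that a guaranteed rate for overestimation, such as the estimators of [7], [9] have, rules out any guaranteed rate for underestimation. Auxiliary lemmas are collected in the Appendix.

## II. A UNIVERSAL ESTIMATOR WITH A NEARLY OPTIMAL EXPONENT

Let $\mathcal X=\{0,1,2,\dots\}$, and regard finite alphabets as subsets of $\mathcal X$. Let $\mathcal X^*$ be the set of finite words, including the empty word $\emptyset$, and let $|w|$ be the length of $w$. We identify a stationary process $\{X_n\}$ with its law $P$ and write $P(w)=P(X_1^{|w|}=w)$. Put $P(a|v)=P(va)/P(v)$, with $P(a|v)=0$ when $P(v)=0$. Logarithms are natural unless a base is shown. An estimator is a sequence of functions $L_n=L_n(X_1^n)$.

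*Definition 2.1:* A word $w$ with $P(w)>0$ is a memory word if $P(\cdot|uw)=P(\cdot|w)$ whenever $P(uw)>0$. Let $\mathcal M_j$ be the class of stationary ergodic processes for which every word of length $j$ and positive probability is a memory word. The order of $P$ is the least $j$ with $P\in\mathcal M_j$, and it is infinite if there is no such $j$.

Thus a stationary ergodic process $\mu$ belongs to $\mathcal M_j$ exactly when
$$\mu(uwa)\,\mu(w)=\mu(uw)\,\mu(wa)\quad\text{for all }u\in\mathcal X^*,\ w\in\mathcal X^j,\ a\in\mathcal X. \tag{1}$$

*Definition 2.2:* Let $P$ have finite order $k$ and let $0\le j<k$. For $Q\in\mathcal M_j$ put
$$D(Q\|P)=\sum_{v\in\mathcal X^k}Q(v)\sum_{a}Q(a|v)\log\frac{Q(a|v)}{P(a|v)}\in[0,\infty].$$
The Stein exponent is $E_j(P)=\inf_{Q\in\mathcal M_j}D(Q\|P)$.

By the usual change of measure (Lemma 4.2), every universal estimator satisfies
$$\liminf_{n\to\infty}\frac1n\log P(L_n\le j)\ge -E_j(P). \tag{2}$$

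We say that a chain $P$ of order $k$ has *tight transitions* if for every $\theta>0$ there is a finite set $B\subset\mathcal X$ with $P(B|v)\ge1-\theta$ for all $v\in\mathcal X^k$ of positive probability. Every chain on a finite alphabet has this property.

We now define the estimator. For a nonempty word $w$, let $N_n(w)$ be the number of its occurrences in $X_1^n$, and put $\hat p_n(w)=N_n(w)/n$. Put $\hat p_n(\emptyset)=1$. Let $R_1,R_2,\dots$ be a list of all stationary ergodic chains of finite order which use finitely many letters and give every word a rational probability. For each $j$, fix also an enumeration of the triples $(u,w,a)$ in (1).

*Definition 2.3:* A function $\mu$ on $\mathcal X^*$ is said to $(\eta,r)$-dominate a process $R$ if $\mu(w)\ge(1-\eta)R(w)$ for all words with $|w|\le r$.

Fix $0<\epsilon<1$. We *accept* $j$ at time $n$ if the following three conditions hold.

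- **(A)** Each of the first $n$ triples $(u,w,a)$ with $|w|=j$ satisfies
$$|\hat p_n(uwa)\hat p_n(w)-\hat p_n(uw)\hat p_n(wa)|\le n^{-1/4}.$$
- **(B)** For some $i\le n$ we have $R_i\in\mathcal M_j$ and $\hat p_n$ $(\epsilon,j+1)$-dominates $R_i$. Let $I$ be the least such $i$.
- **(C)** For some $i'\le n$ we have $R_{i'}\in\mathcal M_j$ and $\hat p_n$ $(1/I,I)$-dominates $R_{i'}$.

Let $\kappa_n$ be the least accepted $j<n$, and let $\kappa_n=n$ if there is none.

Condition (A) is a variant of the test in [9], and it alone would give consistency. Condition (B) asks that a finite state chain account for most of the sample. Condition (C) demands a better fit when that chain lies far down the list.

*Theorem 2.1:* Let $0<\epsilon<1$.

(i) For every stationary ergodic process on $\mathcal X$, the estimator $\kappa_n$ converges almost surely to the order.

(ii) For every stationary ergodic chain $P$ of finite order $k$ and every $j<k$,
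$$\limsup_{n\to\infty}\frac1n\log P(\kappa_n\le j)\le-(1-\epsilon)E_j(P).$$

(iii) If in addition $j=0$ or $P$ has tight transitions, then $\frac1n\log P(\kappa_n\le j)\to-E_j(P)$.

PROOF:
We begin with (i). Let $Q$ be the observed process. If $Q\notin\mathcal M_j$, then some triple violates (1). By the ergodic theorem, (A) then fails eventually almost surely. It remains to show that if $Q\in\mathcal M_j$, then $j$ is accepted eventually almost surely.

Fix a triple $(u,w,a)$ with $|w|=j$, and let $v$ be $w$ or $uw$. The sum
$$\sum_{t=|v|+1}^n 1_{\{X_{t-|v|}^{t-1}=v\}}\left(1_{\{X_t=a\}}-Q(a|w)\right)$$
is a martingale with increments bounded by one. By Lemma 4.1, outside an event of probability at most $2e^{-n^{1/3}/2}$ we have
$$|\hat p_n(va)-Q(a|w)\hat p_n(v)|\le n^{-1/3}+n^{-1}.$$
When this holds for both choices of $v$, the left side of (A) is at most $4n^{-1/3}$. So for large $n$ condition (A) fails with probability at most $4ne^{-n^{1/3}/2}$, and the Borel–Cantelli lemma applies.

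By Lemma 4.3 there is an $R_{i_1}\in\mathcal M_j$ which is $(\epsilon/2,j+1)$-dominated by $Q$. There is also an $R_{i_2}\in\mathcal M_j$ which is $(1/(2i_1),i_1)$-dominated by $Q$. Both statements involve only finitely many words. By the ergodic theorem, eventually almost surely (B) holds with $I\le i_1$, and $\hat p_n$ $(1/i_1,i_1)$-dominates $R_{i_2}$. The latter implies (C), and (i) follows.

We turn to (ii). Since $E_0(P)\ge E_1(P)\ge\cdots$, it suffices to prove the stated bound for the probability that $j$ is accepted. Write $E=E_j(P)$ and fix a real number $T<(1-\epsilon)E$. Let $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$, and choose an integer $i_0>k$ such that
$$(1-1/i_0)E-H(1/i_0)>T.$$
If $j$ is accepted with $I>i_0$, then by (C) the function $\hat p_n$ $(1/i_0,k+1)$-dominates one of at most $n$ fixed chains in $\mathcal M_j$. Lemma 4.4 gives
$$P(j\text{ is accepted},\ I>i_0)\le ne^{-nT}. \tag{3}$$

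Let $A_n$ be the set of samples of length $n$ which have positive $P$-probability and on which $j$ is accepted with $I\le i_0$. Give $[0,1]^{\mathcal X^*}$ the product topology, which is compact and metrizable. Let $\mathcal C$ be the compact set of all limits of $\hat p_n$ along samples from $A_n$, as $n\to\infty$ along subsequences. Every $\mu\in\mathcal C$ satisfies $\mu(\emptyset)=1$ and, by Fatou's lemma,
$$\sum_a\mu(va)\le\mu(v),\qquad\sum_a\mu(av)\le\mu(v)\qquad(v\in\mathcal X^*). \tag{4}$$
Moreover, $\mu$ vanishes on words of $P$-probability zero. It satisfies (1) because of (A). It $(\epsilon,j+1)$-dominates some $R\in\mathcal M_j$ because $I\le i_0$.

Say that $\mu$ *leaks* if the first inequality in (4) is strict for some $v$ with $|v|\ge k$. If $\mu$ does not leak, put $\mu(a|v)=\mu(va)/\mu(v)$ when $\mu(v)>0$, and define
$$m=\sum_{|v|=k}\mu(v),\qquad J(\mu)=\sum_{|v|=k}\mu(v)\sum_a\mu(a|v)\log\frac{\mu(a|v)}{P(a|v)}.$$
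We claim that every $\mu\in\mathcal C$ which does not leak satisfies
$$m\ge1-\epsilon\qquad\text{and}\qquad J(\mu)\ge mE. \tag{5}$$

To prove the first inequality, we extend (1) to
$$\mu(uwy)\mu(w)=\mu(uw)\mu(wy)\qquad(u,y\in\mathcal X^*,\ |w|=j). \tag{6}$$
This follows by induction on $|y|$. Let $w'$ consist of the last $j$ letters of $wy$. If $\mu(w')>0$, then by (1) appending a letter $a$ to $y$ multiplies both sides by $\mu(a|w')$. If $\mu(w')=0$, then both sides vanish by (4).

Next, $R(z)>0$ implies $\mu(z)>0$. For $|z|\le j+1$ this follows from domination, and for longer words it follows from (1) by induction. Given $w\in\mathcal X^j$ with $R(w)>0$, choose $u\in\mathcal X^k$ with $R(uw)>0$, so that $\mu(uw)>0$. Sum (6) over $y\in\mathcal X^{k-j}$. As $\mu$ does not leak, the left side sums to $\mu(uw)\mu(w)$, and therefore
$$\sum_{|y|=k-j}\mu(wy)=\mu(w)\ge(1-\epsilon)R(w). \tag{7}$$
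Summing over $w$ gives $m\ge1-\epsilon$.

For the second inequality, note that the words of each length $r\ge k$ have total $\mu$-mass $m$. Hence both inequalities in (4) are equalities for $|v|\ge k$. There is thus a stationary process $Q^*$ with $Q^*(v)=\mu(v)/m$ for all $|v|\ge k$. By (1), its conditional probabilities depend only on the last $j$ letters. Decomposing the chain of $j$-blocks into recurrent classes, we write $Q^*$ as a countable convex combination $\sum_s c_sQ_s$. Here each $Q_s$ belongs to $\mathcal M_j$ and has, on its support, the transition probabilities of $Q^*$. (For $j=0$ there is a single term.) It follows that
$$J(\mu)=m\sum_s c_sD(Q_s\|P)\ge mE,$$
and (5) is established.

So every $\mu\in\mathcal C$ either leaks or has $J(\mu)>T$. In both cases Lemma 4.5 provides an open neighborhood $U$ of $\mu$ with $P(\hat p_n\in U)=O(e^{-nT})$. Finitely many of these neighborhoods cover $\mathcal C$. By compactness, for all large $n$ their union contains $\hat p_n$ for every sample in $A_n$. Hence $P(A_n)=O(e^{-nT})$. Together with (3), this proves (ii).

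For (iii), in view of (2) it is enough to carry out the same argument for every $T<E$. The choice of $i_0$ and the bound (3) are unaffected. If $j=0$, the equality in (7) reads $m=\mu(\emptyset)=1$, which suffices.

Suppose that $P$ has tight transitions. Choose $0<\delta<1/k$ with $(1-k\delta)E>T$, and then $0<\theta<1$ with $2\theta^\delta\le e^{-T}$. Let $B$ be the finite set corresponding to $\theta$. The probability that at least $\delta n$ of the letters $X_{k+1},\dots,X_n$ fall outside $B$ is at most $2^n\theta^{\delta n}\le e^{-nT}$. Remove these samples from $A_n$. Then every $\mu\in\mathcal C$ gives mass at least $1-k\delta$ to $B^k$. By (5), it again either leaks or has $J(\mu)>T$. This proves Theorem 2.1.

**Remark.** By (2) and Theorem 2.1, for every stationary ergodic chain $P$ and every $j$ below its order,
$$\sup_{\{L_n\}\text{ universal}}\ \liminf_{n\to\infty}\left(-\frac1n\log P(L_n\le j)\right)=E_j(P).$$
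In particular, $P(\kappa_n\le j)$ decays exponentially whenever this probability does so for some universal estimator.

## III. LIMITATIONS ON THE EXPONENT FOR SECOND ORDER MARKOV CHAINS

By Theorem 2.1(iii), the supremum above is attained for all first order chains and for all chains on finite alphabets. We now show that this fails for second order chains on $\mathcal X$. As in Ryabko [11] and in [9], the examples exploit long, rare excursions from one state. The chain in Theorem 3.1, however, is fixed before the estimator is chosen.

A *loop* is a finite word which begins with $0$ and contains no other $0$. Let $p$ be a distribution on loops with finite mean length $\bar\ell_p$. The *loop process* of $p$ is the stationary version of the concatenation of independent loops with distribution $p$. It is ergodic, and the loop covering a given time equals $x$ with probability $|x|p(x)/\bar\ell_p$. If each nonzero letter occurs at most once in the whole support of $p$, then the loop process belongs to $\mathcal M_1$.

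The sample $X_1^n$ is a function of the record $\omega=(d,x^1,\dots,x^h)$. Here $x^1,\dots,x^h$ are the loops which meet the time interval $[1,n]$, and $d$ is the position of time $1$ in $x^1$. The probability of a record is
$$\frac1{\bar\ell_p}\prod_{t=1}^h p(x^t). \tag{8}$$

*Theorem 3.1:* There is a stationary ergodic second order chain $P$ on $\mathcal X$, with $0<E_1(P)<\infty$ and with an exponentially decaying tail for the return time to $0$, which has the following property. If an estimator satisfies
$$\liminf_{n\to\infty}Q(L_n\le1)>0\quad\text{for every }Q\in\mathcal M_1, \tag{9}$$
and in particular if it is universal, then
$$\liminf_{n\to\infty}\frac1n\log P(L_n\le1)>-E_1(P).$$

PROOF:
We arrange for very many first order chains to lie at exactly the minimal divergence from $P$. An estimator must accept each of them, and under $P$ their contributions add up to more than the Stein exponent allows.

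The loops come in groups indexed by the pairs of integers $i=(r,s)$ with $1\le s\le r$. Put
$$\gamma_i=2^{-r-1},\qquad\ell_i=2^{s+1},$$
so that $\sum_i\gamma_i=\sum_r r2^{-r-1}=1$. Group $i$ consists of one *plain* loop of length $5$ and $2^{\ell_i}$ *marked* loops of length $\ell_i$. Every loop in group $i$ has the same third letter $b_i$, and this letter occurs nowhere else. Every other nonzero letter occurs in only one place of one loop.

The function
$$\varphi(\lambda)=\sum_i\gamma_i\left(\lambda^{-5}+(2/\lambda)^{\ell_i}\right)$$
is continuous on $[2,\infty)$ and decreases from $33/32$ to $0$. Let $\lambda>2$ solve $\varphi(\lambda)=1$, and put
$$p(x)=\gamma_i\lambda^{-|x|}\quad\text{for }x\text{ in group }i.$$
For $t\ge5$, the loops longer than $t$ have total probability at most $(2/\lambda)^t$. Let $P$ be the loop process of $p$. Every letter it uses, other than the $b_i$, is a memory word. The letter following $b_i$ is determined by the letter preceding $b_i$, but not by $b_i$ alone. So $P$ has order two.

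We first compute $E_1(P)$. Let $Q\in\mathcal M_1$ have $D(Q\|P)<\infty$. Every three letter word of positive $Q$-probability then has positive $P$-probability. Hence the paths of $Q$ are concatenations of our loops, and by the Markov property $Q$ is a loop process. Suppose that it used two different loops $x,x'$ of group $i$. The Markov property would give $Q(x_2b_ix'_4)>0$, whereas $P(x_2b_ix_4')=0$. So $Q$ uses at most one loop $x(i)$ from each group, say with probability $q_i$. Only the words $v$ ending in $0$ contribute to $D(Q\|P)$, and their total probability is $1/\bar\ell_q$. Thus
$$D(Q\|P)=\frac1{\bar\ell_q}\sum_iq_i\log\frac{q_i}{\gamma_i\lambda^{-|x(i)|}}=\log\lambda+\frac1{\bar\ell_q}\sum_iq_i\log\frac{q_i}{\gamma_i}\ge\log\lambda.$$
Equality holds for the plain loops with $q_i=\gamma_i$. Therefore $E_1(P)=\log\lambda$.

Now let $L_n$ satisfy (9), and suppose that the conclusion fails. Then for each $m\ge1$ there is an $n_m\ge8^m$ with
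$$P(L_{n_m}\le1)\le\lambda^{-n_m}\,2^{n_m/4^m}. \tag{10}$$
Put $t_m=\lfloor\log_2n_m\rfloor\ge3m$ and $i_m=(t_m-m,\ t_m-2m+1)$. These are distinct group indices, and
$$n_m\gamma_{i_m}\ge2^{m-1},\qquad\ell_{i_m}\ge\frac{2n_m}{4^m},\qquad\gamma_{i_m}\ell_{i_m}=2^{1-m}. \tag{11}$$

Choose a marked loop $\xi_m$ uniformly from group $i_m$, independently for different $m$. From every other group choose the plain loop. Let $Q_\xi$ be the loop process which gives probability $\gamma_i$ to the loop chosen from group $i$. By (11) its mean loop length $\bar\ell$ is at most $5+2=7$. The joint distribution of the groups and lengths of its loops does not depend on $\xi$. No nonzero letter is repeated in the chosen loops, so $Q_\xi\in\mathcal M_1$.

Let $\bar Q$ be the average of $Q_\xi$ over $\xi$. By (9) and Fatou's lemma there is a $c>0$ with $\bar Q(L_n\le1)\ge c$ for all large $n$. Choose $M$ so that, under $\bar Q$, the loop covering a given time is longer than $M$ with probability less than $c/8$. Let $G_m$ be the set of records for $[1,n_m]$ which contain a loop of group $i_m$ and whose first and last loops have length at most $M$.

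Consider the $\lfloor n_m/8\rfloor$ loops following the first one. By the weak law of large numbers, their total length is at most $n_m-M$ with probability tending to one. They all miss group $i_m$ with probability $(1-\gamma_{i_m})^{\lfloor n_m/8\rfloor}$, which tends to zero by (11). Hence $\bar Q(G_m)\ge1-c/4-o(1)$, and for all large $m$
$$\bar Q(G_m\cap\{L_{n_m}\le1\})\ge c/2. \tag{12}$$

Take $\omega\in G_m$ with $\bar Q(\omega)>0$, and let $\Gamma(\omega)$ be the product of the weights $\gamma_i$ of its loops. This record is possible for only one of the $2^{\ell_{i_m}}$ values of $\xi_m$. Its loops have total length at most $n_m+2M$. So (8) gives
$$\bar Q(\omega)\le\frac{\Gamma(\omega)}{\bar\ell}\,2^{-\ell_{i_m}},\qquad P(\omega)\ge\frac{\Gamma(\omega)}{\bar\ell_p}\,\lambda^{-n_m-2M}.$$
Summing over the event in (12) and using (11), we obtain
$$P(L_{n_m}\le1)\ge\frac{c\,\bar\ell}{2\bar\ell_p\lambda^{2M}}\ \lambda^{-n_m}\,2^{2n_m/4^m}.$$
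Since $n_m/4^m\ge2^m$, this contradicts (10) for large $m$. This proves Theorem 3.1.

**Remark.** It follows that the exponent of every universal estimator $L_n$ can be improved. The estimator $\max(L_n,\kappa_n)$ is universal and is never more likely than $L_n$ to underestimate. For small $\epsilon$ it has a strictly larger exponent on the chain just constructed. A similar distinction between $1-\epsilon$ and $1$ occurs in [8], [9], for the density of the stopping times along which the current memory length can be estimated.

Our last theorem shows that rates for the two kinds of error are incompatible.

*Theorem 3.2:* For every positive sequence $s_n\to0$ there is a stationary ergodic second order chain $P$ on $\mathcal X$, with $E_1(P)=\infty$, which has the following property. Suppose that an estimator $L_n$ and a positive sequence $r_n\to0$ satisfy
$$Q(L_n>1)=O(r_n)\quad\text{for every }Q\in\mathcal M_1, \tag{13}$$
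where the implied constant may depend on $Q$. Then $P(L_n\le1)\ge s_n$ for all large $n$.

PROOF:
Call a pair $(n,x)$ *bad* if $x$ consists of $2n$ distinct nonzero letters and $L_n>1$ on more than half of its $n+1$ subwords of length $n$. We claim that for some $M$ no bad pair has both $n>M$ and all letters of $x$ greater than $M$.

Otherwise we could choose bad pairs $(n_m,x^{(m)})$, $m\ge1$, on disjoint sets of letters, with $n_m$ increasing and $r_{n_m}\le4^{-m}$. Let $Q$ be the loop process which gives the loop $0x^{(m)}$ a probability proportional to $2^{-m}/(2n_m+1)$. Then $Q\in\mathcal M_1$. Time $1$ is covered by $0x^{(m)}$ with probability $2^{-m}$, and its position in that loop is uniform. Hence $Q(L_{n_m}>1)\ge2^{-m-2}$, contrary to (13). This proves the claim.

For any stationary process $P$, the probability $P(L_n\le1)$ is the expected proportion of the subwords of length $n$ in $X_1^{2n}$ on which $L_n\le1$. Therefore, for $n>M$,
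$$P(L_n\le1)\ge\tfrac12P(X_1,\dots,X_{2n}\text{ are distinct and greater than }M). \tag{14}$$

For each $\ell\ge5$ take one loop of length $\ell$ of the form
$$0\ b_\ell\ c_\ell\ b_\ell\ d_{\ell,1}\cdots d_{\ell,\ell-4},$$
where differently named letters are different. Choose a distribution $\{\alpha_\ell\}$ with $\sum_{\ell\ge4n}\alpha_\ell\ge8s_n$ for all large $n$. Let $P$ be the loop process with loop probabilities proportional to $\alpha_\ell/\ell$. It has order two.

A chain $Q\in\mathcal M_1$ with $D(Q\|P)<\infty$ would have to use one of these loops. It would then give positive probability to the word $0\,b_\ell\,d_{\ell,1}$, which $P$ forbids. So $E_1(P)=\infty$.

Under $P$, time $1$ is covered by the loop of length $\ell$ with probability $\alpha_\ell$. For large $n$, all nonzero letters in the loops with $\ell\ge4n$ exceed $M$. In such a loop, $\ell-2n-3\ge\ell/4$ of the starting positions place $X_1^{2n}$ entirely among the letters $d_{\ell,t}$. So the right side of (14) is at least $\frac18\sum_{\ell\ge4n}\alpha_\ell\ge s_n$. This proves Theorem 3.2.

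**Remark.** The overestimation bounds in [7], [9] tend to zero and do not depend on the chain, so those estimators satisfy (13). On the chain of Theorem 3.2 they underestimate with probability at least $s_n$ for all large $n$, while for $\kappa_n$ this probability decays faster than every exponential. Conversely, an estimator which attains a positive fraction of $E_1(P)$ for every second order chain cannot satisfy (13) for any $r_n\to0$. This applies to $\kappa_n$ itself.

## IV. APPENDIX

The first lemma is Azuma's inequality [1].

*Lemma 4.1:* If $Z$ is a sum of at most $n$ martingale differences, each bounded by one in absolute value, then $\Pr(|Z|>t)\le2e^{-t^2/(2n)}$ for all $t>0$.

The second is the converse half of Stein's lemma, which is used in the same way in [2], [4], [5].

*Lemma 4.2:* Let $P$ have finite order $k>j$. If $\liminf_nQ(L_n\le j)>0$ for all $Q\in\mathcal M_j$, then (2) holds.

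PROOF:
Let $Q\in\mathcal M_j$ have $D=D(Q\|P)<\infty$. The function $\log\left(Q(X_{k+1}|X_1^k)/P(X_{k+1}|X_1^k)\right)$ is then $Q$-integrable with mean $D$. By the ergodic theorem, $\frac1n\log(Q(X_1^n)/P(X_1^n))\to D$ almost surely under $Q$. So for every $\delta>0$,
$$P(L_n\le j)\ge e^{-n(D+\delta)}\left(Q(L_n\le j)-o(1)\right).$$
Letting $\delta\to0$ and taking the infimum over $Q$ proves the lemma.

The next lemma uses Doob's $h$-transform to approximate a chain with a small multiplicative error.

*Lemma 4.3:* For all $Q\in\mathcal M_j$, $0<\eta<1$ and $r\ge1$, there is an $R_i\in\mathcal M_j$ which is $(\eta,r)$-dominated by $Q$.

PROOF:
It suffices to find a finite alphabet chain $R\in\mathcal M_j$ which is $(\eta/2,r)$-dominated by $Q$. Its positive transition probabilities can then be replaced by nearby rational ones. For $j=0$, condition the distribution of a letter on a large finite set.

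Let $j\ge1$, and assume without loss of generality that $r\ge j$. The $j$-blocks of $Q$ form an irreducible positive recurrent chain, with kernel $q$ and stationary distribution $\pi$. Fix a state $o$ and a finite set of states $F\ni o$. Let $\tau$ be the length of an excursion from $o$, and let $G$ be the event that this excursion stays in $F$. As $F$ increases to the whole state space,
$$\rho=\Pr(G)\to1,\qquad c=\frac{\mathbb E\tau}{\mathbb E[\tau;G]}\to1.$$

Let $h(y)$ be the probability that the chain started at $y$ stays in $F$ until it is at $o$. Thus $h(o)=1$, and $h=0$ outside $F$. Define
$$q'(o,z)=\frac{q(o,z)h(z)}{\rho},\qquad q'(y,z)=\frac{q(y,z)h(z)}{h(y)}\quad(y\ne o,\ h(y)>0).$$
The excursions of $q'$ from $o$ are those of $q$ conditioned on $G$. So $q'$ is irreducible on the finitely many states it reaches from $o$. If $V_y$ counts the visits to $y$ in one excursion, the Markov property shows that the stationary distribution of $q'$ satisfies
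$$\pi'(y)=\frac{\mathbb E[V_y;G]}{\mathbb E[\tau;G]}\le\frac{h(y)\,\mathbb EV_y}{\mathbb E[\tau;G]}=c\,h(y)\pi(y).$$
Along a path $y_0,\dots,y_s$ the factors $h$ telescope. Since $h\le1$,
$$\pi'(y_0)\prod_{t<s}q'(y_t,y_{t+1})\le c\rho^{-s}\,\pi(y_0)\prod_{t<s}q(y_t,y_{t+1}).$$
The process of letters $R$ defined by $q'$ belongs to $\mathcal M_j$. It satisfies $R(w)\le c\rho^{-r}Q(w)$ for $|w|=r$, and hence, by summation, for $|w|\le r$. A sufficiently large $F$ proves the lemma.

The last two lemmas use the exponential martingale method of large deviation theory, cf. [3].

*Lemma 4.4:* Let $P$ have finite order $k>j$, let $R\in\mathcal M_j$ use finitely many letters, and let $0<\eta<1$. Then for $n>k$,
$$P\big(\hat p_n\ (\eta,k+1)\text{-dominates }R\big)\le e^{-n[(1-\eta)D(R\|P)-H(\eta)]}.$$

PROOF:
If $D(R\|P)=\infty$, then some word of length $k+1$ has positive $R$-probability and zero $P$-probability, so the left side is zero. Otherwise, for $v\in\mathcal X^k$ and $P(va)>0$, put
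$$g(va)=\log\left((1-\eta)\frac{R(a|v)}{P(a|v)}+\eta\right).$$
Then $\sum_aP(a|v)e^{g(va)}\le1$. Hence $S=\sum_{|z|=k+1}N_n(z)g(z)$ satisfies $\mathbb E_Pe^S\le1$.

On the event in question, the numbers $N_n(z)-n(1-\eta)R(z)$ are nonnegative and have sum at most $n\eta$. Since $g\ge\log\eta$, on this event
$$S\ge n(1-\eta)\sum_zR(z)g(z)+n\eta\log\eta\ge n\left[(1-\eta)D(R\|P)-H(\eta)\right].$$
Markov's inequality proves the lemma.

*Lemma 4.5:* Let $P$ have finite order $k$, and let $T$ be real. Let $\mu\in[0,1]^{\mathcal X^*}$ satisfy (4) and vanish on words of $P$-probability zero. Suppose that either $\mu$ leaks, or $\mu$ does not leak and $J(\mu)>T$. Then $\mu$ has an open neighborhood $U$ with $P(\hat p_n\in U)=O(e^{-nT})$.

PROOF:
Let $r\ge k$, and let $V$ be a finite set of words of length $r$ and positive $P$-probability. For each $v\in V$ let $f_v$ be a finitely supported real function on $\mathcal X$, and put $\Lambda_v=\log\sum_aP(a|v)e^{f_v(a)}$. The function
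$$\Phi(\nu)=\sum_{v\in V}\Big(\sum_a\nu(va)f_v(a)-\nu(v)\Lambda_v\Big)$$
is continuous on $[0,1]^{\mathcal X^*}$.

Form the product of the factors $e^{f_v(X_t)-\Lambda_v}$ over those $r<t\le n$ for which $v=X_{t-r}^{t-1}$ lies in $V$. This product has $P$-expectation one, and its logarithm differs from $n\Phi(\hat p_n)$ by at most $\max_v|\Lambda_v|$. By Markov's inequality, $U=\{\Phi>T\}$ satisfies the required bound. It remains to arrange that $\Phi(\mu)>T$.

If $\mu$ leaks at the word $v$, take $V=\{v\}$ and $f_v=-t1_B$ with $B$ finite. As $B$ increases to $\mathcal X$,
$$\Phi(\mu)\to t\Big(\mu(v)-\sum_a\mu(va)\Big),$$
and this exceeds $T$ for large $t$.

If $\mu$ does not leak, take $r=k$. The Donsker–Varadhan formula [3, Lemma 6.2.13] states that for probability distributions $\alpha,\beta$ on $\mathcal X$,
$$\sum_a\alpha(a)\log\frac{\alpha(a)}{\beta(a)}=\sup_{f\text{ bounded}}\Big(\sum_a\alpha(a)f(a)-\log\sum_a\beta(a)e^{f(a)}\Big).$$
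By dominated convergence, finitely supported $f$ give the same supremum. Applying the formula to each term of $J(\mu)$ shows that the supremum of $\Phi(\mu)$ over $V$ and $\{f_v\}$ equals $J(\mu)>T$. This proves the lemma.
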